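# Random Projection Accelerates Personalized Federated Learning: Near-Optimal Round Complexity below $\sqrt{\kappa}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Li, Lin and Zhang (2024) personalize federated learning by coupling $d$-dimensional local models through a fixed random projection to $m$ dimensions. For strongly convex losses, their main theorem needs at least order $\kappa$ communication rounds, where $\kappa$ is the condition number of the personalized objective. Acceleration gives $\tilde O(\sqrt\kappa)$ rounds, which is optimal without projection. We show that the same projected objective can be minimized in
$$\tilde O\Big(1+\sqrt{\kappa\, m/d}\Big)$$
rounds with high probability. The losses need not be quadratic, smooth or similar across clients, and accuracy and heterogeneity enter only through logarithms. Messages contain $\tilde O(m+\sqrt{d/m})$ numbers, which is $\tilde O(m)$ when $m\ge d^{1/3}$. The proof rests on a Dvoretzky-type lemma: on a random subspace, the Bregman divergence of a conjugate loss is almost symmetric about the axis through its base point. When $m$ exceeds a polynomial in $\kappa m/d$, we prove a lower bound for randomized protocols with unlimited message length that matches this rate up to logarithms. Both bounds extend to client sampling.

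**Keywords:** personalized federated learning, random projection, round complexity, concentration of measure, lower bounds

## 1. Introduction

Personalized federated learning (FL) gives each client its own model and uses a penalty to keep the models close (Hanzely and Richtárik, 2020; Dinh et al., 2020). Its communication cost is the product of the length of a message and the number of rounds.

The method `lp-proj` of Han et al. (2024) reduces the first factor. It penalizes disagreement only after a random projection from $\mathbb R^d$ to $\mathbb R^m$, so a message has $m$ entries. Their Theorem 9 shows that this costs little in the second factor, since the convergence bound agrees with the unprojected one up to constants. That analysis uses only the singular values of the projection. It therefore also covers a projection onto fixed coordinates, for which the $\Omega(\sqrt\kappa)$ lower bound of Hanzely et al. (2020) applies. This leaves a question:

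*Does the randomness of the projection also reduce the number of rounds, and by how much?*

We show that it replaces $\kappa$ by $1+\kappa m/d$, up to logarithms. Our contributions are as follows.

- **A faster rate.** Theorem 5 gives $\tilde O(1+\sqrt{\kappa m/d})$ rounds for the objective and the random matrix of Han et al. (2024). In particular, $O(\log(\kappa/\varepsilon))$ rounds suffice when $\kappa$ is below $d/m$ by a logarithmic factor.
- **A structural lemma.** Random projection need not improve the condition number of the objective at all. Lemma 2 shows that it instead lets a client describe its entire dual loss approximately by one vector and one convex function of two variables. Our algorithm communicates these descriptions.
- **A matching lower bound.** Theorem 8 shows that $\Omega(\sqrt{\kappa m/d})$ rounds are necessary when $m$ is sufficiently large.

Section 2 reviews earlier work. Section 3 derives the algorithm, and Section 4 states the upper and lower bounds. Section 5 concludes. All proofs are in the appendices.

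## 2. Related Work

We group the relevant literature into three topics.

### 2.1 Personalized Federated Learning

The projected objective was introduced by Lin et al. (2022) and analyzed for strongly convex losses by Han et al. (2024). Their Theorem 9 has an initialization term that decays no faster than $\exp(-cT/\kappa)$ after $T$ rounds. It also has sampling and drift terms of orders $1/T$ and $1/T^2$, and a term due to inexact local solutions. Their Theorem 14 removes the last term by growing the batches, at a rate that remains polynomial in $T$.

Without projection, Hanzely et al. (2020) establish the optimal round complexity $\Theta(\sqrt\kappa\log(1/\varepsilon))$ for methods whose iterates stay in the span of past oracle answers. Zhu et al. (2024) study ADMM for the unprojected objective.

### 2.2 Communication-Efficient Distributed Optimization

The best guarantees we know for the projected objective come from general-purpose methods. Accelerated gradient descent needs $\tilde O(\sqrt\kappa)$ rounds, and cutting-plane methods need $\tilde O(m)$ rounds (Nesterov, 2018). With $S$ of $N$ clients per round, mini-batch Katyusha needs $\tilde O(N/S+\sqrt{N\kappa}/S+\sqrt\kappa)$ rounds (Allen-Zhu, 2018). Rates below $\sqrt\kappa$ are also known when local Hessians are similar (Shamir et al., 2014; Arjevani and Shamir, 2015). We assume no similarity.

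Our outer loop is the inexact accelerated proximal point method (Güler, 1992; Lin et al., 2015). Our messages use cutting-plane models (Kelley, 1960), with points placed through the parametrization of Minty (1962). The lower bound adapts the alternating chain of Arjevani and Shamir (2015), together with the hidden random directions and flat regions of Woodworth and Srebro (2016).

### 2.3 Random Subspaces

Sketching has been analyzed through matrix deviation inequalities and Fenchel duality (Lacotte and Pilanci, 2020a,b). That work asks how well a sketched problem approximates an unsketched one. Here the projected problem is itself the target.

Our structural lemma follows the concentration-and-net scheme of Milman's (1971) proof of Dvoretzky's theorem. What we add is a version for Bregman divergences that is uniform over base points and has an error controlled by the optimality gap.

## 3. Methodology

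Client $k\in\{1,\dots,N\}$ has a $\mu$-strongly convex loss $f_k:\mathbb R^d\to\mathbb R$. Let $P\in\mathbb R^{m\times d}$ with $2\le m\le d$, and let $\lambda>0$. The problem of Han et al. (2024) with square regularizer is
$$\min_{w\in\mathbb R^m}F(w)=\frac1N\sum_{k=1}^NF_k(w),\qquad F_k(w)=\min_{x\in\mathbb R^d}\Big\{f_k(x)+\frac\lambda2|w-Px|^2\Big\}.\tag{1}$$
Their $d_{\rm sub}$ is our $m$. We write $w^*$ for the minimizer, $F^*=F(w^*)$, and $x_k^*$ for the inner minimizers at $w^*$. The Euclidean norm is $|\cdot|$. For a tuple $\mathbf u=(u_1,\dots,u_N)$ we put $\|\mathbf u\|^2=\frac1N\sum_k|u_k|^2$.

Let $L\in[\mu,\infty]$ be a smoothness constant of the losses, where $L=\infty$ means that none is assumed. Define
$$\kappa=1+\frac{\min\{L,\lambda\}}{\mu},\qquad \ell=4\mu\kappa,\qquad \Gamma=\min_x\frac1N\sum_kf_k(x)-\frac1N\sum_k\min_xf_k(x).$$
Up to constants, $\kappa$ is the condition number $\kappa_F$ of Han et al. (2024). The quantity $\Gamma$ measures heterogeneity and does not depend on $P$. The algorithm takes any bound $\Delta\ge\Gamma$ chosen independently of $P$, for example $\frac1{2\mu N}\sum_k|\nabla f_k(0)|^2$.

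One might hope that a random $P$ makes $F$ well conditioned, but this is false. Take $P$ with orthonormal rows and $f_k(x)=\frac\mu2|x|^2+\frac{L-\mu}2(|x|-1)_+^2$. Then $F$ has radial curvature $\lambda\mu/(\lambda+\mu)$ near the origin and $\lambda L/(\lambda+L)$ far from it, whatever $d$ is. We therefore use nonlinear models of the local losses.

These models live in the dual. Put $A=(PP^\top)^{1/2}$ and $Q=A^{-1}P$, so that $Q$ has orthonormal rows. With $f_k^*$ the convex conjugate, define for $u\in\mathbb R^m$
$$g_k(u)=f_k^*(Q^\top u),\qquad X_k(u)=\nabla f_k^*(Q^\top u)=\arg\min_x\{f_k(x)-\langle u,Qx\rangle\}.$$
We write $X(\mathbf u)=(X_k(u_k))_k$. We will minimize
$$\Phi(\mathbf u)=\frac1N\sum_k\Big[g_k(u_k)+\frac{|A^{-1}u_k|^2}{2\lambda}\Big]\quad\text{over}\quad\mathcal C=\Big\{\mathbf u:\ \sum_ku_k=0,\ \|\mathbf u\|^2\le2\ell\Delta\Big\}.\tag{2}$$

### 3.1 The Algorithm

**Parameters.** Fix $0<\varepsilon\le\Delta$ and $\delta\in(0,1)$, and set
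$$\Lambda=\log\frac{2^{40}\kappa^3N\Delta}{\varepsilon\delta},\qquad\alpha^2=\min\Big\{1,\frac{16m\Lambda}d\Big\}.$$
Choose $q$ with $1\le q\le\min\{\kappa,\alpha^{-2}\}$. A larger $q$ gives fewer rounds and longer messages. Set
$$\rho=\frac{\mu q}{2^{12}},\quad s=\sqrt{\mu\rho},\quad\theta=\sqrt{\frac\rho{\rho+\ell}},\quad R=\sqrt{2N\ell\Delta},\quad\tau=\frac{\mu\varepsilon}{2^{35}\kappa^2R},\quad\nu=\frac{\mu\varepsilon}{2^{28}\kappa^2}.\tag{3}$$
We have not optimized the numerical constants. Every $\mathbf u\in\mathcal C$ satisfies $|u_k|\le R$ for all $k$.

Fix a finite grid $\{\zeta_j\}_{j\ge1}\subset\mathbb R^2$ such that
$$|\zeta|\le3\sqrt q\,R\quad\Longrightarrow\quad\min_j|\zeta-\zeta_j|^2\le\frac{|\zeta|^2}{2\sqrt q}+\tau^2.\tag{4}$$
A grid of $O(\sqrt q\,\Lambda)$ points suffices. Take the origin and a $2^i\tau(2\sqrt q)^{-1/2}$-net of each annulus $2^i\tau\le|\zeta|\le2^{i+1}\tau$, $i\ge0$, that meets the disk. There are $O(\Lambda)$ such annuli, and each net has $O(\sqrt q)$ points.

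**The message.** Suppose client $k$ receives an *anchor* $u_0\in\mathbb R^m$. Let $v=u_0/|u_0|$, or a fixed unit vector if $u_0=0$. Let $v'\perp v$ be a unit vector chosen by a public rule. Put $y_0=Q^\top u_0$ and $U=Q^\top[v\ \ v']\in\mathbb R^{d\times2}$. The client computes
$$x_0\approx\arg\min_x\{f_k(x)-\langle y_0,x\rangle\},\tag{5}$$
$$x_j\approx\arg\min_x\Big\{f_k(x)-\langle y_0+U\zeta_j,x\rangle+\frac s2|U^\top(x-x_0)|^2\Big\}\quad\text{for each grid point }\zeta_j.\tag{6}$$
As in `lp-proj`, a local solver stops once the squared gradient norm is at most $\nu$. The client uploads $Qx_0$ and, for each grid point,
$$c_j=\langle y_0,x_j\rangle-f_k(x_j),\qquad p_j=U^\top(x_j-x_0)\in\mathbb R^2.$$
From this message the server forms the convex surrogate
$$\hat g_k(u)=\langle Qx_0,u-u_0\rangle+\max_j\{c_j+p_{j1}\,a+|p_{j2}|\,\sigma\},\tag{7}$$
where $a=\langle u-u_0,v\rangle$ and $\sigma=|u-u_0-av|$. In words, the client explores one plane, and the server rotates the result about the axis $v$.

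> **Algorithm 1** (`axial-proj`)
>
> Set $\mathbf u^{-1}=\mathbf u^0=0$ and $I=\lceil\log_2(192/\theta^4)\rceil$. Let $T$ be the least integer with $2\Delta(1-\theta/2)^T\le\varepsilon/(16\kappa)$.
>
> For $t=0,\dots,T-1$:
>
> 1. Set $\bar{\mathbf u}^t=\mathbf u^t+\frac{1-\theta}{1+\theta}(\mathbf u^t-\mathbf u^{t-1})$ and $\Phi_t=\Phi+\frac1{2\rho}\|\cdot-\bar{\mathbf u}^t\|^2$. Set $\mathbf u\leftarrow\mathbf u^t$.
> 2. Repeat $I$ times: the server sends anchor $u_k$ to each client $k$, receives the messages, and forms $\hat\Phi_t$ by replacing each $g_k$ in $\Phi_t$ by $\hat g_k$. It then sets $\mathbf u\leftarrow\arg\min_{\mathcal C}\hat\Phi_t$.
> 3. Set $\mathbf u^{t+1}=\mathbf u$.
>
> Finally, client $k$ solves (5) with anchor $u_k^T$, keeps the result $\hat x_k$ as its personalized model, and uploads $P\hat x_k$. The server outputs $\hat w=\frac1N\sum_kP\hat x_k$.

### 3.2 Costs of the Algorithm

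In one round a client receives $m$ numbers, solves $O(\sqrt q\,\Lambda)$ strongly convex problems, and uploads $m+O(\sqrt q\,\Lambda)$ numbers. The problems (6) can be solved in parallel. The server solves an explicit second-order cone program, which we assume is done exactly.

Compared with `lp-proj`, the downlink is client-specific and the server does more work. As in that paper, communication is counted in real numbers.

## 4. Theoretical Analysis

Section 4.1 gives the convergence guarantee, and Section 4.2 gives the lower bound.

### 4.1 Convergence Analysis

We use two assumptions.

**Assumption 1 (Convexity).** *Each $f_k$ is differentiable and $\mu$-strongly convex. If $L<\infty$, it is also $L$-smooth.*

**Assumption 2 (Random projection).** *The matrix $P$ is independent of the losses, and its row space is uniformly distributed among the $m$-dimensional subspaces of $\mathbb R^d$. The event $\mathcal E_P$ that all its singular values lie in $[1/2,2]$ has probability at least $1-\delta_P$.*

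The matrix of Han et al. (2024) has independent rows that are uniform on the unit sphere. Its row space is uniform by rotation invariance. Their Proposition 24 gives $\delta_P=2e^{-cm}$ when $m/d$ is below an absolute constant. If the rows are orthonormalized, then $\delta_P=0$ for all $m\le d$.

#### 4.1.1 Convergence under Full Participation

We first relate (2) to (1).

**Proposition 1.** *Under Assumption 1, the following hold on $\mathcal E_P$.*

*(a) $\Phi$ is $1/\ell$-strongly convex in $\|\cdot\|$. Its minimizer $\mathbf u^*$ over $\mathcal C$ satisfies $\Phi(0)-\Phi(\mathbf u^*)\le\Delta$ and $X(\mathbf u^*)=\mathbf x^*$.*

*(b) Every tuple $\mathbf x$ satisfies $F(\frac1N\sum_kPx_k)-F^*\le\frac\ell2\|\mathbf x-\mathbf x^*\|^2$.*

Write $D_k(u,u_0)=g_k(u)-g_k(u_0)-\langle\nabla g_k(u_0),u-u_0\rangle$. Call a triple $(u_0,u,u')$ in the ball of radius $R$ in $\mathbb R^m$ *admissible* if $|u|=|u'|$ and $\langle u,u_0\rangle=\langle u',u_0\rangle$. For such a triple and a client $k$, put
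$$h=|u-u_0|=|u'-u_0|,\qquad n=|X_k(u)-X_k(u_0)|,\qquad n'=|X_k(u')-X_k(u_0)|.$$
The next lemma is the only place in the upper bound where the uniform distribution of the row space is used.

**Lemma 2 (Axial symmetry).** *Under Assumptions 1 and 2, there is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every client and every admissible triple,*
$$n'\le n+\frac{2\alpha h+8\tau}\mu,\qquad|D_k(u,u_0)-D_k(u',u_0)|\le2\alpha hn+\frac{4\alpha^2h^2+64R\tau}\mu.\tag{8}$$

Uniformity over triples matters because the anchors depend on $P$. The form of the leading error $\alpha hn$ also matters. The proximal term controls $h$, and strong convexity of $f_k$ controls $n$. We combine the two in the metric
$$\operatorname{dist}(\mathbf u,\mathbf u')^2=\frac1\rho\|\mathbf u-\mathbf u'\|^2+\mu\|X(\mathbf u)-X(\mathbf u')\|^2.$$
Put $\bar e=q\varepsilon/(2^{27}\kappa^2)$.

**Lemma 3 (Surrogate error).** *On $\mathcal E$, a surrogate with anchor $|u_0|\le R$ satisfies, for all $|u|\le R$,*
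$$|\hat g_k(u)-g_k(u)|\le\frac1{16}\Big(\frac{|u-u_0|^2}\rho+\mu|X_k(u)-X_k(u_0)|^2\Big)+\bar e.$$

Consequently, one round halves the gap of the proximal subproblem, up to the small error $\bar e$.

**Lemma 4 (One-round progress).** *Let $\operatorname{gap}_t=\Phi_t-\min_{\mathcal C}\Phi_t$. On $\mathcal E\cap\mathcal E_P$, each update $\mathbf u\mapsto\mathbf u^+$ in step 2 satisfies*
$$\operatorname{gap}_t(\mathbf u^+)\le\tfrac12\operatorname{gap}_t(\mathbf u)+3\bar e.$$

Combining this with the accelerated outer loop gives the main result, proved in Appendix A.2.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-\delta-\delta_P$ over $P$, Algorithm 1 returns $\hat w$ and $\hat x_1,\dots,\hat x_N$ with*
$$F(\hat w)-F^*\le\varepsilon,\qquad\frac1N\sum_k|\hat x_k-x_k^*|^2\le\frac\varepsilon{2\mu\kappa}.$$
*It uses*
$$H=O\Big(\sqrt{\frac\kappa q}\,\log\frac{2\kappa}q\,\log\frac{2\kappa\Delta}\varepsilon\Big)$$
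*rounds, with messages of $m+O(\sqrt q\,\Lambda)$ numbers. For $q=\min\{\kappa,\alpha^{-2}\}$, this becomes*
$$H=O\Big(\sqrt K\,\log(2K)\,\log\frac{2\kappa\Delta}\varepsilon\Big),\qquad K=1+\kappa\min\Big\{1,\frac{m\Lambda}d\Big\}.$$

The table compares guarantees for problem (1) under full participation. Logarithmic factors are omitted.

| Method | Rounds | Total numbers sent per client |
|---|---|---|
| `lp-proj` (Han et al., 2024, Theorem 9) | $\kappa$ or more | $m\kappa$ or more |
| Accelerated gradient descent | $\sqrt\kappa$ | $m\sqrt\kappa$ |
| Cutting-plane methods | $m$ | $m^2$ |
| Theorem 5 | $1+\sqrt{\kappa m/d}$ | $m+m\sqrt{\kappa m/d}+\sqrt\kappa$ |

With the largest $q$, messages have length $\tilde O(m)$ whenever $m\ge\min\{d^{1/3},\sqrt\kappa\}$. For smaller $m$, the choice $q=\min\{\kappa,\alpha^{-2},m^2\}$ keeps that length and gives $\tilde O(1+\sqrt{\kappa m/d}+\sqrt\kappa/m)$ rounds.

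The gain requires $d/m$ to dominate the logarithm $\Lambda$. If $\varepsilon\to0$ with everything else fixed, the bound returns to the accelerated rate, up to a factor $\log(2\kappa)$.

#### 4.1.2 Client Sampling and Stochastic Losses

In the sampling model of Han et al. (2024), all clients hear from the server and compute in each round. Only an independent, uniformly random set of $S$ clients uploads.

**Corollary 6.** *In this model, the accuracy guarantees of Theorem 5 hold with probability at least $1-2\delta-\delta_P$ after $H\lceil\frac NS\log\frac{NH}\delta\rceil$ rounds. With the largest $q$, this is $\tilde O\big(\frac NS(1+\sqrt{\kappa m/d})\big)$.*

When $N\le d/m$, the part depending on $\kappa$ is smaller than the term $\sqrt{N\kappa}/S$ of accelerated variance reduction by a factor $\sqrt{d/(Nm)}$, up to logarithms.

Next let $f_k=\mathbb E_\xi\tilde f_k(\cdot;\xi)$. Suppose each sample loss satisfies Assumption 1 and the sample gradients are unbiased with variance at most $\gamma_f^2$.

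**Corollary 7.** *Suppose that Assumption 2 holds. Let each client draw a single batch of $b$ samples, independently of $P$. Run Algorithm 1 on the empirical losses with*
$$\Delta=\varepsilon+\frac1{2\mu\delta N}\sum_k\Big(|\nabla f_k(0)|^2+\frac{\gamma_f^2}b\Big).$$
*With probability at least $1-2\delta-\delta_P$, the population objective satisfies $F(\hat w)-F^*\le2\varepsilon+Z$, where $Z\ge0$ and $\mathbb EZ\le4\kappa\gamma_f^2/(\mu b)$.*

The corresponding term in Theorem 9 of Han et al. (2024) is of order at least $(\lambda/\mu)^2\gamma_f^2/(\mu b)$, with a fresh batch at every local step.

### 4.2 A Matching Lower Bound

We allow a broad class of randomized protocols, in which $P$ is public. In each round:

1. The server sends arbitrary messages to all clients.
2. Each client makes at most $M\ge1$ adaptive oracle calls. A call returns $(x,f_k(x),\nabla f_k(x))$. The point $x$ is either chosen by the client or is the minimizer of $f_k$ plus a convex quadratic chosen by the client.
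3. An independent, uniformly random set of $S$ clients uploads arbitrary messages.

All parties have unlimited memory, and the server outputs $\hat w$ at the end. Algorithm 1 belongs to this class with $M=O(\sqrt\kappa\,\Lambda)$.

**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $1\le S\le N$ and $m\le d/4$, and let Assumption 2 hold with $\delta_P\le1/8$. Suppose that*
$$K_0:=\frac{\min\{L,\lambda\}}\mu\cdot\frac md\ge C,\qquad m\ge CK_0^3\log(NMK_0).$$
*For every $\Delta>0$ and every protocol with*
$$T\le c\sqrt{K_0}\,\max\Big\{1,\frac{\min\{N,d/m\}}S\Big\}$$
*rounds, there are losses, independent of $P$, that satisfy Assumption 1 and $\Gamma\le\Delta$, and for which $F(\hat w)-F^*>(m/d)\Delta$ with probability at least $1/2$.*

Under these conditions, the round complexity at accuracy $(m/d)\Delta$ is
$$\tilde\Theta\Big(\frac NS\sqrt{\frac{\kappa m}d}\Big)$$
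whenever $S=\Theta(N)$ or $N=O(d/m)$. Longer messages cannot improve it. The proof is in Appendix B.

## 5. Conclusion

A fixed random projection reduces the number of rounds in personalized FL as well as the length of the messages. For strongly convex losses, the relevant condition number is $1+\kappa m/d$ up to logarithms, and this is optimal when $m$ is sufficiently large.

Our guarantee concerns a new algorithm for the objective of Han et al. (2024). We do not claim it for the iterates of `lp-proj`, and we have not evaluated the algorithm numerically. Non-convex losses remain open, as does the optimal dependence on $S$ when both $S\ll N$ and $N\gg d/m$.

## Appendix A. Convergence of `axial-proj`

### A.1 Some Useful Results

**Conjugacy** (Hiriart-Urruty and Lemaréchal, 1993; Nesterov, 2018). A closed proper convex function is $c$-strongly convex if and only if its conjugate is $1/c$-smooth. A convex, $1/c$-smooth function $\varphi$ satisfies
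$$\varphi(y)-\varphi(y_0)-\langle\nabla\varphi(y_0),y-y_0\rangle\ge\tfrac c2|\nabla\varphi(y)-\nabla\varphi(y_0)|^2.$$
Applied to $f_k^*$, these facts give
$$|X_k(u)-X_k(u_0)|\le\frac{|u-u_0|}\mu,\qquad D_k(u,u_0)\ge\frac\mu2|X_k(u)-X_k(u_0)|^2.\tag{9}$$

**Concentration on the sphere** (Ledoux, 2001, Chapter 2; Ball, 1997, Lemma 2.2). Let $Z$ be uniform on the unit sphere of $\mathbb R^p$, with $p\ge3$. For every 1-Lipschitz function $\varphi$, unit vector $e$ and $t>0$,
$$\mathbb P(\varphi(Z)>\operatorname{med}\varphi+t)\le e^{-(p-2)t^2/2},\qquad\mathbb P(|\langle Z,e\rangle|>t)\le2e^{-pt^2/2}.\tag{10}$$
The first bound also holds for the lower tail.

**Random projection** (Vershynin, 2018, Lemma 5.3.2). For a fixed unit vector $x\in\mathbb R^d$ and $t\in(0,1)$,
$$\mathbb P\Big(\big||Qx|-\sqrt{m/d}\big|>t\sqrt{m/d}\Big)\le2e^{-ct^2m}.\tag{11}$$

We also use the fact that a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

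### A.2 Proof of Theorem 5

Work on $\mathcal E\cap\mathcal E_P$. Define $\mathbf z^t$ by $\mathbf u^t=(1-\theta)\mathbf u^{t-1}+\theta\mathbf z^t$. Then $\mathbf z^0=0$ and $\bar{\mathbf u}^t=(\mathbf u^t+\theta\mathbf z^t)/(1+\theta)$. Put
$$V_t=\Phi(\mathbf u^t)-\Phi(\mathbf u^*)+\frac{\|\mathbf z^t-\mathbf u^*\|^2}{2\ell},\qquad B_t=2\Delta\Big(1-\frac\theta2\Big)^t,\qquad e_t=\operatorname{gap}_t(\mathbf u^{t+1}).$$
We show by induction that $V_t\le B_t$ for $t\le T$. Proposition 1(a) gives $V_0\le2\Delta$.

**One outer step.** The function $\Phi_t$ is strongly convex with constant $1/\ell+1/\rho=1/(\theta^2\ell)$. Let $\hat{\mathbf u}$ be its minimizer over $\mathcal C$. For every $\mathbf u\in\mathcal C$,
$$\Phi_t(\mathbf u)\ge\Phi_t(\mathbf u^{t+1})-e_t+\frac{\|\mathbf u-\hat{\mathbf u}\|^2}{2\theta^2\ell},\qquad\frac{\|\mathbf u^{t+1}-\hat{\mathbf u}\|^2}{2\theta^2\ell}\le e_t.$$
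Young's inequality gives
$$\|\mathbf u-\hat{\mathbf u}\|^2\ge(1-\theta/4)\|\mathbf u-\mathbf u^{t+1}\|^2-(4/\theta-1)\|\mathbf u^{t+1}-\hat{\mathbf u}\|^2.$$
Since $\Phi_t\ge\Phi$, we obtain
$$\Phi(\mathbf u^{t+1})+\Big(1-\frac\theta4\Big)\frac{\|\mathbf u-\mathbf u^{t+1}\|^2}{2\theta^2\ell}\le\Phi(\mathbf u)+\frac{\|\mathbf u-\bar{\mathbf u}^t\|^2}{2\rho}+\frac{4e_t}\theta.\tag{12}$$

Take $\mathbf u=(1-\theta)\mathbf u^t+\theta\mathbf u^*$. Then
$$\mathbf u-\mathbf u^{t+1}=\theta(\mathbf u^*-\mathbf z^{t+1}),\qquad\mathbf u-\bar{\mathbf u}^t=\theta\Big(\mathbf u^*-\frac{\theta\mathbf u^t+\mathbf z^t}{1+\theta}\Big).$$
Convexity of $\|\cdot\|^2$ and the identity $1/\rho=(1-\theta^2)/(\theta^2\ell)$ give
$$\frac{\|\mathbf u-\bar{\mathbf u}^t\|^2}{2\rho}\le\frac{1-\theta}{2\ell}\big(\theta\|\mathbf u^*-\mathbf u^t\|^2+\|\mathbf u^*-\mathbf z^t\|^2\big).$$
Strong convexity gives
$$\Phi(\mathbf u)\le(1-\theta)\Phi(\mathbf u^t)+\theta\Phi(\mathbf u^*)-\frac{\theta(1-\theta)}{2\ell}\|\mathbf u^t-\mathbf u^*\|^2.$$
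Substituting both bounds into (12) yields
$$(1-\theta/4)V_{t+1}\le(1-\theta)V_t+4e_t/\theta.\tag{13}$$

**The inner error.** Let $t<T$, and assume the induction hypothesis up to $t$. Since $\min_{\mathcal C}\Phi_t\ge\Phi(\mathbf u^*)$,
$$\operatorname{gap}_t(\mathbf u^t)\le V_t+\frac{\|\mathbf u^t-\mathbf u^{t-1}\|^2}{2\rho}\le\Big(1+\frac{6\ell}\rho\Big)B_t\le\frac{6B_t}{\theta^2}.$$
For $t\ge1$ we used $\|\mathbf u^i-\mathbf u^*\|^2\le2\ell B_i$ for $i\in\{t-1,t\}$, and $B_{t-1}\le2B_t$. For $t=0$ the difference $\mathbf u^t-\mathbf u^{t-1}$ vanishes.

We have $\theta^2\ge\rho/(2\ell)=q/(2^{15}\kappa)$ and $B_t>\varepsilon/(16\kappa)$. Hence $\bar e\le\theta^2B_t/256$. Applying Lemma 4 a total of $I$ times gives
$$e_t\le2^{-I}\frac{6B_t}{\theta^2}+6\bar e\le\frac{\theta^2B_t}{16}.$$
By (13), $V_{t+1}\le\frac{1-3\theta/4}{1-\theta/4}B_t\le B_{t+1}$. This completes the induction.

**The output.** First-order optimality of $\mathbf u^*$ and (9) give $\frac\mu2\|X(\mathbf u^T)-\mathbf x^*\|^2\le V_T\le\varepsilon/(16\kappa)$. The stopping rule gives $|\hat x_k-X_k(u_k^T)|\le\sqrt\nu/\mu$. Therefore
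$$\|\hat{\mathbf x}-\mathbf x^*\|^2\le\frac\varepsilon{4\mu\kappa}+\frac{2\nu}{\mu^2}\le\frac\varepsilon{2\mu\kappa}.$$
Proposition 1(b) now gives $F(\hat w)-F^*\le\varepsilon$.

The number of rounds is $TI+1$, where $T\le\lceil\frac2\theta\log\frac{32\kappa\Delta}\varepsilon\rceil$ and $\theta^{-2}\le2^{15}\kappa/q$. For the largest $q$ we have $\kappa/q=\max\{1,\kappa\alpha^2\}\le16K$. ∎

### A.3 Proof of Auxiliary Results

**Proof of Proposition 1.** Let $G_k(W)=F_k(AW)$, a finite convex function. The calculation in Proposition 3 of Han et al. (2024) gives
$$G_k^*(u)=\sup_{W,x}\Big\{\langle u,W\rangle-f_k(x)-\frac\lambda2|A(W-Qx)|^2\Big\}=g_k(u)+\frac{|A^{-1}u|^2}{2\lambda}.$$
This function is smooth. Since $Q^\top$ is an isometry and $\|A\|_{\rm op}\le2$, it is also strongly convex with constant $1/L+1/(4\lambda)\ge1/\ell$. Thus $\Phi$ is $1/\ell$-strongly convex, and $G_k$ is $\ell$-smooth and strongly convex.

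Put $W^*=A^{-1}w^*$ and $u_k^*=\nabla G_k(W^*)$, so that $\sum_ku_k^*=0$. Whenever $\sum_ku_k=0$, Fenchel's inequality gives $\Phi(\mathbf u)\ge-F^*$, with equality at $\mathbf u^*$. Moreover, $F(Px)\le\frac1N\sum_kf_k(x)$ for all $x$. Hence
$$\Phi(0)-\Phi(\mathbf u^*)=F^*-\frac1N\sum_k\min f_k\le\Gamma\le\Delta.$$
Strong convexity then gives $\|\mathbf u^*\|^2\le2\ell\Delta$, so $\mathbf u^*\in\mathcal C$.

We have $\nabla F_k(w^*)=\lambda(w^*-Px_k^*)$. The optimality condition for $x_k^*$ therefore reads $\nabla f_k(x_k^*)=P^\top\nabla F_k(w^*)=Q^\top u_k^*$. This proves (a).

Summing $\nabla F_k(w^*)$ over $k$ gives $W^*=\frac1N\sum_kQx_k^*$. Part (b) follows from the $\ell$-smoothness of $\frac1N\sum_kG_k$ and the bound $|\frac1N\sum_kQ(x_k-x_k^*)|\le\|\mathbf x-\mathbf x^*\|$. ∎

**Proof of Lemma 2.** If $\alpha=1$, the claim is deterministic. Indeed, $|u-u'|\le2h$, so (9) gives $n'\le n+2h/\mu$. Convexity gives $|D_k(u,u_0)-D_k(u',u_0)|\le\max\{n,n'\}|u-u'|$, and (8) follows.

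Now let $\alpha<1$, which implies $d>16$. The validity of (8) for all admissible triples depends only on the range of $Q^\top$, and not on its orthonormal basis. We may therefore take $Q^\top$ to be a uniformly random isometry from $\mathbb R^m$ into $\mathbb R^d$.

*Step 1: one triple.* Fix a client and an admissible triple. Write
$$u=bu_0+\sigma e,\qquad u'=bu_0+\sigma e',$$
where $b\in\mathbb R$, the unit vectors $e,e'$ are orthogonal to $u_0$, and $0\le\sigma\le h$. The case $\sigma=0$ is trivial.

Condition on $y_0=Q^\top u_0$. Each of $Z=Q^\top e$ and $Z'=Q^\top e'$ is then uniform on the unit sphere of $y_0^\perp$, a space of dimension at least $d-1$. We do not need them to be independent. Define
$$\psi(z)=f_k^*(by_0+\sigma z)-f_k^*(y_0)-\langle\nabla f_k^*(y_0),by_0+\sigma z-y_0\rangle,$$
$$\varphi(z)=|\nabla f_k^*(by_0+\sigma z)-\nabla f_k^*(y_0)|.$$
Then $\psi(Z)=D_k(u,u_0)$, $\psi(Z')=D_k(u',u_0)$, $\varphi(Z)=n$ and $\varphi(Z')=n'$. The function $\varphi$ is $\sigma/\mu$-Lipschitz. The function $\psi$ is convex on $\mathbb R^d$, with $|\nabla\psi|=\sigma\varphi$.

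Let $\bar n$ be a median of $\varphi$ on the sphere. Let $\mathcal A$ be the part of the sphere where $\varphi\le\bar n+\alpha\sigma/\mu$. Convexity gives
$$|\psi(z)-\psi(z')|\le\sigma\max\{\varphi(z),\varphi(z')\}\,|z-z'|.$$
Thus $\psi$ is Lipschitz on $\mathcal A$ with constant $L_0=\sigma(\bar n+\alpha\sigma/\mu)$. Extend it from $\mathcal A$ to an $L_0$-Lipschitz function $\tilde\psi$ on the sphere.

By (10), outside an event of probability at most $7e^{-(d-3)\alpha^2/2}$, all of the following hold:

- $Z,Z'\in\mathcal A$;
- $\varphi(Z)\ge\bar n-\alpha\sigma/\mu$;
- $\tilde\psi(Z)$ and $\tilde\psi(Z')$ are both within $\alpha L_0$ of a median of $\tilde\psi$.

In that case,
$$n'\le n+\frac{2\alpha h}\mu,\qquad|D_k(u,u_0)-D_k(u',u_0)|\le2\alpha L_0\le2\alpha hn+\frac{4\alpha^2h^2}\mu.\tag{14}$$

*Step 2: a net.* Measure the distance between triples by the largest of the three Euclidean distances. By the volume bound, the set of admissible triples contains a $\tau$-net of size at most $(3R/\tau)^{3m}$. From (3), $R/\tau=2^{38}\kappa^3N\Delta/\varepsilon$. Hence $3R/\tau\le e^\Lambda$, and also $7N/\delta\le e^\Lambda$. Since $(d-3)\alpha^2/2\ge4m\Lambda$, the probability that (14) fails for some client and some net point is at most
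$$7Ne^{3m\Lambda-4m\Lambda}\le\delta.$$

*Step 3: all triples.* Move an admissible triple to a net point within distance $\tau$. Then $h$ changes by at most $2\tau$, and each of $n,n'$ changes by at most $2\tau/\mu$. This gives the first inequality in (8).

For the second, note that $h\le2R$ and $n\le2R/\mu$. So $hn$ and $h^2/\mu$ each change by at most $8R\tau/\mu$. The same bound holds for each Bregman divergence, because $\nabla g_k$ is $1/\mu$-Lipschitz and
$$D_k(u,u_0)=\int_0^1\langle\nabla g_k(u_0+t(u-u_0))-\nabla g_k(u_0),u-u_0\rangle\,dt.$$
The total loss in (14) is at most $(16+16+32)R\tau/\mu$. ∎

**Proof of Lemma 3.** Let $a,\sigma$ be as in (7), and put $W=h^2/\rho+\mu n^2$. The value $\hat g_k(u)$ is the larger, over $\xi\in\{(a,\sigma),(a,-\sigma)\}$, of
$$\langle Qx_0,u-u_0\rangle+\max_j\{c_j+\langle p_j,\xi\rangle\}.$$
It suffices to show that this expression is within $W/16+\bar e$ of $g_k(u)$ for each of the two choices. Fix one, and put
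$$u'=u_0+\xi_1v+\xi_2v',\qquad\psi=g_k(u')-\langle Qx_0,u'-u_0\rangle.$$
The triple $(u_0,u,u')$ is admissible and $|\xi|=h$. We will use
$$|x_0-X_k(u_0)|\le\frac{\sqrt\nu}\mu,\qquad\alpha^2\le\frac\mu{2^{12}\rho},\qquad s=\frac{\mu\sqrt q}{64}.$$

*Rotation error.* We have
$$g_k(u)-\langle Qx_0,u-u_0\rangle-\psi=D_k(u,u_0)-D_k(u',u_0)+\langle Q(X_k(u_0)-x_0),u-u'\rangle.$$
The last term is at most $2h\sqrt\nu/\mu$ in absolute value. Moreover,
$$2\alpha hn\le\frac W{64},\qquad\frac{4\alpha^2h^2}\mu\le\frac W{1024},\qquad\frac{2h\sqrt\nu}\mu\le\frac W{64}+\frac{q\nu}{64\mu}.$$
Lemma 2 therefore gives
$$|g_k(u)-\langle Qx_0,u-u_0\rangle-\psi|\le\Big(\frac1{32}+\frac1{1024}\Big)W+\frac{64R\tau}\mu+\frac{q\nu}{64\mu}.\tag{15}$$

*Grid error.* Put $y'=Q^\top u'=y_0+U\xi$ and $x'=X_k(u')$. Also put
$$p=U^\top(x'-x_0),\qquad\zeta=\xi+sp,\qquad\xi_j=\zeta_j-sp_j.$$
The stopping rule for (6) reads $|\nabla f_k(x_j)-y_0-U\xi_j|\le\sqrt\nu$. By Fenchel's inequality,
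$$r_j:=\psi-c_j-\langle p_j,\xi\rangle=f_k^*(y')-\langle y',x_j\rangle+f_k(x_j)\ge0.$$
Using $f_k^*(y')=\langle y',x'\rangle-f_k(x')$ and strong convexity,
$$\begin{aligned}r_j&\le\langle y'-\nabla f_k(x_j),x'-x_j\rangle-\frac\mu2|x'-x_j|^2\\&\le\langle\xi-\xi_j,p-p_j\rangle+\frac\nu{2\mu}\le\frac{|\zeta-\zeta_j|^2}{4s}+\frac\nu{2\mu}.\end{aligned}\tag{16}$$
The last step uses $\zeta-\zeta_j=(\xi-\xi_j)+s(p-p_j)$.

We have $|p|\le n'+\sqrt\nu/\mu\le3R/\mu$. Hence $|\zeta|\le3\sqrt q\,R$, and (4) applies. The first inequality in (8) gives
$$\mu|p|^2\le4\Big(\mu n^2+\frac{4\alpha^2h^2+64\tau^2+\nu}\mu\Big).$$
Consequently,
$$|\zeta|^2\le2\rho\Big(\frac{h^2}\rho+\mu|p|^2\Big)\le2\rho\Big(4W+\frac{256\tau^2+4\nu}\mu\Big).$$
Since $2\rho/(8s\sqrt q)=1/256$ and $1/(4s)\le16/\mu$, inequalities (4) and (16) give
$$0\le\min_jr_j\le\frac W{64}+\frac{17\tau^2}\mu+\frac{33\nu}{64\mu}.\tag{17}$$

Add (15) and (17), and use $\tau\le R$ and $q\ge1$. The total error is at most $W/16+(81R\tau+q\nu)/\mu$. By (3), this is at most $W/16+\bar e$. ∎

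**Proof of Lemma 4.** Let $\hat{\mathbf u}=\arg\min_{\mathcal C}\Phi_t$. By first-order optimality, $\operatorname{gap}_t$ dominates on $\mathcal C$ the Bregman divergence of $\Phi_t$ based at $\hat{\mathbf u}$. By (9) and the proximal term,
$$\operatorname{dist}(\mathbf u',\hat{\mathbf u})^2\le2\operatorname{gap}_t(\mathbf u')\qquad\text{for all }\mathbf u'\in\mathcal C.$$
Since $\hat\Phi_t(\mathbf u^+)\le\hat\Phi_t(\hat{\mathbf u})$, Lemma 3 and the triangle inequality give
$$\begin{aligned}\operatorname{gap}_t(\mathbf u^+)&\le\tfrac1{16}\big[\operatorname{dist}(\mathbf u^+,\mathbf u)^2+\operatorname{dist}(\hat{\mathbf u},\mathbf u)^2\big]+2\bar e\\&\le\tfrac14\operatorname{gap}_t(\mathbf u^+)+\tfrac38\operatorname{gap}_t(\mathbf u)+2\bar e.\end{aligned}$$
Rearranging proves the claim. ∎

### A.4 Proof of Corollaries 6 and 7

**Proof of Corollary 6.** Simulate each full round by $r=\lceil\frac NS\log\frac{NH}\delta\rceil$ sampled rounds with unchanged anchors. A given client is missed in a given block with probability $(1-S/N)^r\le\delta/(NH)$. A union bound over clients and blocks completes the proof. ∎

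**Proof of Corollary 7.** The empirical losses $f_k^b$ satisfy Assumption 1 and are independent of $P$. Their heterogeneity is at most $\frac1{2\mu N}\sum_k|\nabla f_k^b(0)|^2$. By Markov's inequality, this exceeds $\Delta$ with probability at most $\delta$. Otherwise Theorem 5 applies conditionally on the samples.

Let $\mathbf x^b$ be the optimal empirical personalized models. They minimize
$$\frac1N\sum_k\Big[f_k^b(x_k)+\frac\lambda2\Big|P\Big(x_k-\frac1N\sum_ix_i\Big)\Big|^2\Big],$$
which is $\mu$-strongly convex in $\|\cdot\|$. Its gradient at $\mathbf x^*$, in the corresponding inner product, is $(\nabla f_k^b(x_k^*)-\nabla f_k(x_k^*))_k$. Since $\mathbf x^*$ does not depend on the samples,
$$\mathbb E\|\mathbf x^b-\mathbf x^*\|^2\le\frac{\gamma_f^2}{\mu^2b}.$$
Proposition 1(b) and Theorem 5 give
$$F(\hat w)-F^*\le\ell\|\hat{\mathbf x}-\mathbf x^b\|^2+\ell\|\mathbf x^b-\mathbf x^*\|^2\le2\varepsilon+Z,$$
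with $Z=\ell\|\mathbf x^b-\mathbf x^*\|^2$. ∎

## Appendix B. Proof of Theorem 8

The auxiliary symbols in this appendix are defined afresh.

### B.1 The Hard Instance

Put
$$\ell_0=\min\{L,\lambda\},\quad J=\Big\lfloor\frac{\sqrt{K_0}}{400}\Big\rfloor,\quad\beta=1000J^2\mu,\quad\eta=\frac1{2000J^3},\quad r=\Big\lceil\frac{Nm}d\Big\rceil.$$
Let $n=\lfloor c_1m\rfloor$ for a small absolute constant $c_1$. For large $C$ we have $2\le J\le n/2$. Also $2r\le N$, since $m\le d/4$ and $N\ge2$.

Replacing each $f_k$ by $t^2f_k(\cdot/t)$ preserves $\mu$, $L$ and the oracle model. It multiplies $\Gamma$ and all objective gaps by $t^2$. We may thus assume $\Delta=\mu J$.

Write $x=(y,x')\in\mathbb R^n\times\mathbb R^{d-n}$. Draw a uniformly random orthonormal family $v_1,\dots,v_J\in\mathbb R^n$, independently of everything else. Put $a_0=-v_1$ and $b_0=1$. For $1\le j<J$, put $a_j=v_j-v_{j+1}$ and $b_j=0$. With $\chi(y)=\sqrt{1+|y|^2}$, define
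$$\omega_j(y)=b_j+\langle a_j,y\rangle-\eta\chi(y),\qquad h_i(y)=\mu|y|^2+\frac\beta2\sum_{\substack{0\le j<J\\ j\equiv i\ (\mathrm{mod}\ 2)}}\omega_j(y)_+^2\quad(i=0,1).$$
We call the term containing $\omega_j$ *link $j$*. Its flat region widens with $|y|$, which lets us handle queries of any norm.

For each $i\in\{0,1\}$, give $r$ clients of *type $i$* the loss $h_i(y)+\frac{\ell_0}2|x'|^2$. Give all remaining clients the loss $\frac\mu2|x|^2$.

We check Assumption 1. The function $\frac12(\omega_j)_+^2$ has a locally Lipschitz gradient, and almost everywhere its Hessian is
$$\mathbf 1_{\{\omega_j>0\}}\nabla\omega_j\nabla\omega_j^\top-\eta(\omega_j)_+\nabla^2\chi.$$
Here $(\omega_j)_+\le\sqrt2\,\chi$, $|\nabla\chi|\le1$ and $0\preceq\nabla^2\chi\preceq\chi^{-1}\mathrm{Id}$. The vectors $a_j$ of one parity are orthogonal, with $|a_j|^2\le2$. Hence the eigenvalues of $\nabla^2h_i$ lie in
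$$\big[\,2\mu-\sqrt2\beta J\eta,\ \ 2\mu+\beta(4+2J\eta^2)\,\big]\subset[\mu,\ell_0].$$
The same bounds hold if any links are deleted.

All losses are nonnegative, and all links vanish at $y^\circ=\sum_jv_j$. Evaluating the losses at $(y^\circ,0)$ gives $\Gamma\le\mu J=\Delta$.

### B.2 An Accurate Output Reveals the Last Direction

Apply (11) with $t=1/8$ to a $1/8$-net of the unit sphere of $\mathbb R^n$, which has at most $17^n$ points. For small $c_1$ and large $C$, it follows that with probability at least $15/16$,
$$\tfrac12\sqrt{m/d}\,|y|\le|Q(y,0)|\le2\sqrt{m/d}\,|y|\qquad\text{for all }y\in\mathbb R^n.\tag{18}$$
Let $P_1$ consist of the first $n$ columns of $P$, and put $\hat y=P_1^+\hat w$, where $P_1^+$ is the pseudoinverse.

**Lemma 9.** *Suppose that $\mathcal E_P$ and (18) hold. If $F(\hat w)-F^*\le(m/d)\Delta$, then $\langle v_J,\hat y\rangle\ge3/4$ and $|\hat y|\le3\sqrt J$.*

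**Proof.** We first bound $F^*$ at $w^\circ=P_1y^\circ$. A client of type 0 or 1 has $F_k(w^\circ)\le\mu J$. For any other client, the point $x=Q^\top Q(y^\circ,0)$ satisfies $Px=w^\circ$, so $F_k(w^\circ)\le2\mu Jm/d$.

Since $m/d\le r/N$, we get $F^*\le4\mu Jr/N$ and $F(\hat w)\le5\mu Jr/N$. Thus the values $F_k(\hat w)$ of one client of each type sum to at most $5\mu J$.

Let $(y_i,x_i')$ attain the inner minimum at $\hat w$ for type $i$. The smallest singular value of $P_1$ is at least $\frac14\sqrt{m/d}$, and $\|P\|_{\rm op}\le2$. Therefore
$$\frac m{16d}|\hat y-y_i|^2\le|\hat w-P_1y_i|^2\le5\big(|\hat w-P(y_i,x_i')|^2+|x_i'|^2\big).$$
Since $\lambda\ge\ell_0$, we conclude that
$$\sum_{i=0}^1\Big[h_i(y_i)+\frac{\mu K_0}{160}|\hat y-y_i|^2\Big]\le5\mu J.$$
Write $i(j)=j\bmod2$. The last inequality implies
$$|y_i|^2\le5J,\qquad\sum_j\omega_j(y_{i(j)})_+^2\le\frac{10\mu J}\beta,\qquad\sum_i|\hat y-y_i|^2\le\frac{800J}{K_0}.$$
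In particular, $|\hat y|\le3\sqrt J$.

Finally, telescope along the chain. The Cauchy–Schwarz inequality and orthogonality within each parity give
$$\begin{aligned}1-\langle v_J,\hat y\rangle&=\sum_{j=0}^{J-1}\big(b_j+\langle a_j,\hat y\rangle\big)\\&\le\sum_{j=0}^{J-1}\Big[\omega_j(y_{i(j)})_++\eta\chi(y_{i(j)})+\langle a_j,\hat y-y_{i(j)}\rangle\Big]\\&\le J\sqrt{10\mu/\beta}+\eta J\sqrt{6J}+\frac{40J}{\sqrt{K_0}}\le\frac14.\qquad∎\end{aligned}$$

### B.3 Few Rounds Do Not Reveal the Last Direction

Number the rounds $0,\dots,T-1$ and set $p_0=0$. Put $p_{t+1}=p_t+1$ if a client of type $p_t\bmod2$ uploads in round $t$, and $p_{t+1}=p_t$ otherwise. This sequence depends only on the client sampling.

Since $r\le2\max\{1,Nm/d\}$, the bound on $T$ gives
$$\mathbb Ep_T\le T\min\{1,rS/N\}\le2c\sqrt{K_0}\le J/8$$
for small $c$. Hence $p_T<J$ with probability at least $7/8$. Condition on such a sampling sequence, on $P$, and on the random seeds of the protocol.

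In round $t$, assign *level* $p_t+1$ to the clients of type $p_t\bmod2$, and level $p_t$ to all others. Levels never decrease. Consider the *truncated run*, in which a client of level $p$ receives oracle answers for its loss with all links $j\ge p$ deleted. That loss depends only on $v_1,\dots,v_p$. By induction over the rounds of this run:

- everything known to a client of level $p$ is a function of $v_1,\dots,v_p$;
- everything known to the server after round $t$ is a function of $v_1,\dots,v_{p_{t+1}}$.

Given $v_1,\dots,v_p$, each $v_j$ with $j>p$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. Apply (10) and take a union bound over rounds, clients, calls and directions. Except with probability
$$2J(TNM+1)e^{-n\eta^2/16},$$
the following two statements hold in the truncated run:

1. Every point $(y,x')$ returned to a client of level $p$ satisfies $|\langle v_j,y\rangle|\le\frac\eta2|y|$ for all $j>p$.
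2. The output satisfies $|\langle v_J,\hat y\rangle|\le\frac\eta2|\hat y|$.

The exceptional probability is at most $1/16$ for large $C$. Indeed, $T\le N\sqrt{K_0}$, $\eta^{-2}=O(K_0^3)$ and $m\ge CK_0^3\log(NMK_0)$.

On this event the truncated run equals the true run. To see this, note that the level $p$ of a client of type $i$ always has parity opposite to $i$. Each of its deleted links therefore has index $j\ge p+1$. By statement 1, at every returned point,
$$\omega_j(y)\le\eta|y|-\eta\chi(y)<0.$$
So the true and truncated losses agree in a neighborhood of that point, and their values and gradients there coincide. If the point minimizes the truncated loss plus a convex quadratic, it is a local minimizer of the true loss plus that quadratic. By strong convexity, it is the unique global minimizer. Induction over the calls shows that the two runs coincide.

With probability at least $1-\frac18-\frac1{16}-\frac18-\frac1{16}=\frac58$, the event $\mathcal E_P$, inequality (18) and statement 2 all hold for the true run. Statement 2 is incompatible with the conclusion of Lemma 9, because $\frac\eta2\cdot3\sqrt J<\frac34$. Hence $F(\hat w)-F^*>(m/d)\Delta$ on this event.

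Averaging over $v_1,\dots,v_J$ gives a fixed instance, independent of $P$, on which the protocol fails with probability at least $5/8$. ∎
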